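# Labels versus Samples in Efficient Learning of Mixtures of Well-Separated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixtures of $k$ identity-covariance Gaussians in $\mathbb R^d$ whose means are arbitrary but pairwise $\Delta\gtrsim\sqrt{\log k}$ apart. Kwon and Caramanis (2020) proved that well-initialized EM learns such a mixture from the optimal $\tilde O(kd/\epsilon^2)$ samples, but their initializer is not efficient. We determine how the sample complexity of efficient learning depends on the quality of the initialization, measured by the number $m$ of labeled samples per component. For equal weights, $d\ge k$ and $\log k\ll\Delta^2\le k$, the number of unlabeled samples needed to classify is, up to subpolynomial factors,
$$\frac{k^2d}{\Delta^4}+\frac{k^5}{\Delta^8\,(k+m^2\Delta^4)}$$
until $m$ reaches $d/\Delta^4$, where the labels alone suffice. The upper bound is a polynomial-time algorithm for every configuration of the means. The lower bound holds for all low-degree polynomials. In this model of computation, sample-optimal learning at polylogarithmic separation therefore requires nearly as many labels as supervised classification.

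## 1 Introduction

Let $\mathcal G^*=\sum_{i=1}^k\pi_i^*\mathcal N(\mu_i^*,I_d)$ have means at pairwise distance at least $\Delta$. Regev and Vijayaraghavan (2017) identified $\Delta\asymp\sqrt{\log k}$ as the threshold for learning its parameters from polynomially many samples. In this regime, Kwon and Caramanis (2020) showed that one $k$-means step followed by EM reaches accuracy $\epsilon$ with $\tilde O(d/(\pi_{\min}\epsilon^2))$ samples, which is optimal. Their procedure needs initial means within $\Delta/4$ of the truth. They find these by an inefficient search and leave the computational side open.

This raises the question of how much initialization an efficient sample-optimal learner needs, and how many extra samples a weaker initialization costs. The standard initializer is the average of $m$ labeled samples from each component. Its error is about $\sqrt{d/m}$, so the guarantee for EM applies when $m\gtrsim d/\Delta^2$. We study the whole range $m\ge1$. Over most of this range the initial means are nearly orthogonal to the true ones.

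**Main Contributions.** For equal weights and $d\ge k$, we obtain the following trade-off, up to subpolynomial factors.

| Labels per component | Unlabeled samples |
|---|---|
| $1\le m\le\sqrt k/\Delta^2$ | $k^2d/\Delta^4+k^4/\Delta^8$ |
| $\sqrt k/\Delta^2\le m\ll k/\Delta^4$ | $k^2d/\Delta^4+k^5/(m^2\Delta^{12})$ |
| $k/\Delta^4\lesssim m\ll d/\Delta^4$ | $k^2d/\Delta^4$ |
| $m\gg d/\Delta^4$ | none to classify; $kd/\epsilon^2$ for the parameters |

- We give polynomial-time algorithms for all four regimes (Theorem 1). The means need not be random, incoherent, linearly independent or bounded, and the weights may be unequal. In the last three regimes we lose only logarithmic factors, even at separation $C\sqrt{\log k}$.
- We prove a matching lower bound for low-degree polynomials of the labeled and unlabeled data together (Theorem 6).
- When $m\gtrsim\sqrt k/\Delta^2$, the two bounds also match for $d<k$.

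For example, let $d=k$ and let $\Delta$ be polylogarithmic. The first $\sqrt k$ labels per component do not help, and the cost stays at $k^4$. The cost then decreases as $k^5/m^2$. At $m\approx k$ it jumps from $k^3$ to the statistical optimum $k^2$.

### 1.1 Prior Art

**Separation-Based Algorithms.** Following Dasgupta (1999) and Vempala and Wang (2004), sum-of-squares methods reached separation $\sqrt{\log k}$ in quasi-polynomial time (Hopkins and Li, 2018; Kothari et al., 2018). Liu and Li (2022) reached $(\log k)^{1/2+c}$ in polynomial time, with a large unspecified polynomial number of samples. Do and Dao (2026) give polynomial-time density estimation without separation.

**Lower Bounds without Labels.** With unlimited computation, $\tilde O(kd)$ samples suffice to cluster (Even et al., 2024). For low-degree polynomials, Even et al. (2024, 2025) proved the lower bound $k^2d/\Delta^4$. The work closest to ours is that of Carpentier and Verzelen (2026a). They proved the lower bound $k^4/\Delta^8$ for orthogonal and opposite centers, and matched it on those instances. We use the same type of instance. Carpentier and Verzelen (2026b) treat Gaussian centers with $k>d$. These lower bounds do not allow labeled data.

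**Semi-Supervised Learning.** The statistical value of labels in mixtures was studied by Castelli and Cover (1996), and for two high-dimensional components by Lelarge and Miolane (2019). Azar and Nadler (2024) prove low-degree bounds for two components with sparse means. Anandkumar et al. (2015) use labels to start tensor power iteration for incoherent means. Side information also appears in tensor PCA (Richard and Montanari, 2014) and in block models (Zhang et al., 2014). We know of no earlier matching bounds on the computational value of labels for Gaussian mixtures with many components.

### 1.2 A Roadmap and Proof Outline

**Localization.** The algorithm halves the error of all $k$ centers in each round. It splits each sample into independent noisier views. One view decides whether the sample is near a given center, and the others estimate moments without selection bias. Such splitting is standard, and Do and Dao (2026) also use it to localize mixtures.

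**Using the Labels.** A labeled average is accurate on any independently chosen subspace of dimension about $p=m\Delta^2$. We remove the top $p$ principal directions, reweight the mixture by its correlation with one labeled average, and run PCA again. A trace bound shows that, for any geometry, the second PCA confines the target to about $k/p$ dimensions. Two PCA steps therefore suffice when $p\gtrsim\sqrt k$. For smaller $p$ we combine the iterated tensor projections of Liu and Li (2022) with the Gaussian rounding of Ma et al. (2016). We apply them to thin spherical shells, which keeps the sample size nearly optimal.

**The Lower Bound.** We use the cumulant inequality of Schramm and Wein (2022), and we condition on latent variables as in Even et al. (2025). Conditioning on the means shows which cumulants vanish. Conditioning on the hidden classes turns the remaining cumulants into graphs in which labeled data appear as leaves. Counting leaves gives the trade-off.

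## 2 Preliminaries and Notation

Let $k\ge2$. The mixture is *$\Delta$-separated* if $\|\mu_i^*-\mu_l^*\|\ge\Delta$ for $i\ne l$. The learner knows $\Delta$ and a number $w\le\min_i\pi_i^*$. We write
$$L=\log(e/w),\qquad \bar d=\min(k,d),\qquad\gamma=10^{-5},\qquad t=\lceil25L/\gamma\rceil .$$

The learner receives $n$ independent samples of $\mathcal G^*$ and, independently, $m\ge1$ labeled samples from each component. Our algorithms use the latter only through the averages $y_i\sim\mathcal N(\mu_i^*,I/m)$, which we call *hints*.

The notation $\tilde O$ hides fixed powers of logarithms of $d$, $1/w$, and the inverse accuracy and failure probability. The projection onto a subspace $F$ is $P_F$, and matrices carry the operator norm. Running times count real arithmetic operations, Gaussian draws and eigendecompositions, once the hints are given.

## 3 Efficient Learning from a Weak Initialization

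**Theorem 1.** *There is a universal constant $C$ such that the following holds for $\Delta\ge C\sqrt L$. In each case below, a randomized algorithm with running time $\mathrm{poly}(d,1/w)$ uses*
$$n=\tilde O\Big(\frac1w+\frac d{w\Delta^2}+n_1\Big)$$
*unlabeled samples. With probability at least $1-w^3$ it returns $c_1,\dots,c_k$ such that $\|c_i-\mu_i^*\|\le\Delta/4$ for all $i$.*

*(a) If $m\ge CLd/\Delta^4$ and $\mathcal G^*$ is $\Delta$-separated, then $n_1=0$.*

*(b) If $m\ge Cw^{-1/2}/\Delta^2$, then*
$$n_1=\frac1{w^2}\Big(\frac d{\Delta^4}+\frac{\bar d^{\,3}}{m^2\Delta^{12}}\Big).$$

*(c) If $\eta\in(0,1]$ and $\Delta\ge C\sqrt L/\eta$, then for every $m\ge1$,*
$$n_1=\frac1{w^{2+\eta}}\Big(\frac d{\Delta^4}+\frac{k\bar d}{\Delta^8}\Big).$$

*Parts (b) and (c) do not assume that the means are separated.*

The proof is in Appendix B. To pass to accuracy $\epsilon$ we use the $k$-means lemma and the finite-sample EM theorem of Kwon and Caramanis (2020). Together they state the following. Suppose that the mixture is $\Delta$-separated with $\Delta\ge C\sqrt L$, and that the initial means are within $\Delta/4$ of the truth. Then one $k$-means step and $O(\log(1/\epsilon))$ steps of sample-splitting EM, on $\tilde O(d/(w\epsilon^2))$ samples, give $\|\mu_i-\mu_i^*\|\le\epsilon$ and $|\pi_i-\pi_i^*|\le\epsilon\pi_i^*$ with high probability.

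**Corollary 2.** *In each case of Theorem 1, a $\Delta$-separated mixture can be learned to accuracy $\epsilon\le1$ in polynomial time from $\tilde O(d/(w\epsilon^2)+n_1)$ unlabeled samples, with high probability.*

### 3.1 The Local Model

Each round of the algorithm reduces to the following problem.

**Definition 3.** A *local model* with noise $\sigma^2\in[1/\bar d,1]$ is a random vector $v$ in the unit ball of a space of dimension at most $\bar d$. It takes at most $k$ nonzero values and satisfies $\mathbb Evv^\top\preceq\sigma^2I$. One observation consists of $2t+2$ views $x_1,x_2,\dots$, which are independent $\mathcal N(v,\sigma^2I)$ given a fresh copy of $v$. A value $v_*$ is *heavy* if $P(v=v_*)\ge w/2$.

In the next two propositions, $\tilde O$ hides only powers of $\log(1/(w\delta))$.

### 3.2 Reweighting by a Hint

**Proposition 4.** *Let $v_*$ be heavy, and let $y,y'\sim\mathcal N(v_*,\tau^2I)$ be independent of each other and of the observations. Suppose*
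$$\mathbb Evv^\top\preceq(3\tau^2/\gamma)I,\qquad\tau^4\le\gamma^6w,\qquad\tau^2\log(4k/\delta)\le\gamma/8 .$$
*From $y$, $y'$ and $\tilde O\big(w^{-2}\bar d\sigma^4(1+\bar d\sigma^2\tau^2)^2\big)$ observations one can compute in polynomial time a vector $\hat v$ such that $\|\hat v-v_*\|^2\le2\gamma$ with probability $1-O(\delta)$.*

The estimator projects $y'$ onto the large eigenvectors of an estimate of $\mathbb E\langle y,v\rangle^2vv^\top$. The proof is in Appendix C.

### 3.3 The Case of Few Labels

**Proposition 5.** *Let $\eta\in(0,1]$, $\alpha=\eta\gamma/2500$ and $\sigma^2\le\alpha$. From $\tilde O\big(w^{-2-\eta}\bar d\sigma^4(1+k\sigma^4)\big)$ observations one can compute in polynomial time a set $\mathcal U$ of $k^{O(1)}\log(1/\delta)$ unit vectors with the following property. With probability $1-O(\delta)$, every heavy $v_*$ with $\|v_*\|\ge1-\alpha$ satisfies $\langle u,v_*\rangle\ge1-\gamma$ for some $u\in\mathcal U$.*

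This finds only the outermost means. The algorithm removes them and moves inward. The proof is in Appendix D.

## 4 A Matching Lower Bound

Draw the means from a prior and take equal weights. The data consist of the $km$ labeled samples, the $n$ unlabeled samples, and one further unlabeled sample $X_0$. Let $x$ be the indicator that $X_0$ comes from the first component. Define
$$\mathrm{MMSE}_{\le D}=\inf_{\deg f\le D}\mathbb E\,(f(\text{data})-x)^2,\qquad n^*(m)=\frac{k^2d}{\Delta^4}+\frac{k^2\bar d^{\,3}}{\Delta^8(\bar d+m^2\Delta^4)} .$$
The constant estimator $1/k$ has error $1/k-1/k^2$.

**Theorem 6.** *Let $k$ be even and $\Delta,D,m\ge1$. Suppose*
$$m\le(2D)^{-18}\,d/\Delta^4\qquad\text{and}\qquad n\le(2D)^{-54}\,n^*(m).$$
*Then there is a prior on the means for which $\mathrm{MMSE}_{\le D}\ge1/k-2/k^2$. Under this prior the mixture is always $\Delta$-separated if $d\ge k/2$. Otherwise it is $\Delta$-separated with probability at least $1-k^2e^{-d/11}$.*

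### 4.1 The Hard Instances

Let $q=k/2$, and take integers $p\ge q$ and $d_0\le\min(p,d)$. Let $W$ be $\sqrt p$ times a Haar matrix in $O(p)$. The components are indexed by $(i,\pm)$ with $i\in[q]$, and their means are
$$\pm\Delta\,d_0^{-1/2}\,(W_{1i},\dots,W_{d_0i},0,\dots,0).\tag{1}$$
When $p=q$, the second moment of the mixture does not depend on $W$.

We write $\kappa$ for joint cumulants. The order of decay in the next lemma is known from Weingarten calculus (Collins, 2003; Collins and Śniady, 2006). We give a short proof with explicit constants.

**Lemma 7.** *The joint cumulant of $N\le p/2$ entries of $W$ vanishes unless every column index occurs an even number of times. Its absolute value is at most $(N-1)!\,(8/p)^{N/2-1}$.*

**Proposition 8.** *Let $h=4$ if $p=q$, and $h=2$ otherwise. Put $a=144D^9\Delta^2/\sqrt{d_0}$ and $b=\max(1,ma)$. If $\Delta\ge1$, $ab\le1$ and $na^2(ab)^{h-2}\le q^2$, then the prior (1) has $\mathrm{MMSE}_{\le D}\ge1/k-2/k^2$.*

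Lemma 7, Proposition 8 and Theorem 6 are proved in Appendix E.

### 4.2 The Trade-off

**Corollary 9.** *Let $k\to\infty$ through even integers, with equal weights, $d=k^{\Theta(1)}$ and $\omega(\log k)\le\Delta^2\le k$. Suppose that $d\ge k$ or $m\ge C\sqrt k/\Delta^2$. Fix $c>0$.*

1. *If $n\ge k^cn^*(m)$ or $m\ge k^cd/\Delta^4$, then a polynomial-time algorithm classifies $X_0$ with error probability $o(1/k)$ on every $\Delta$-separated mixture.*
2. *If $n\le k^{-c}n^*(m)$ and $m\le k^{-c}d/\Delta^4$, then under the prior of Theorem 6 every polynomial of degree at most $k^{c/60}$ has mean squared error at least $(1-o(1))/k$.*

*Proof.* Claim 2 is Theorem 6. If $m\ge k^cd/\Delta^4$, claim 1 follows from inequality (2) in Appendix B.1.

Otherwise $\Delta^4\le k^cd$, so $k^cn^*(m)\ge k^2$. Also $kd/\Delta^2\le n^*(m)$. Hence $n$ suffices for Theorem 1(b) when that part applies, and for Theorem 1(c) with $\eta=o(1)$ when it does not. Each $\mu_i^*$ lies at distance at least $\Delta/4$ on the correct side of the bisector of $c_i$ and $c_l$. The nearest center is therefore wrong with probability at most $k^{-3}+ke^{-\Delta^2/32}$. ∎

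### 4.3 Discussion on Initialization

Suppose that $\Delta^4\le k^{1-c}$ and that only $\tilde O(kd)$ samples are available. Our results then place the largest tolerable random initialization error $\sqrt{d/m}$ at $\Delta^2$, up to subpolynomial factors. Beyond this radius, low-degree methods need about $k/\Delta^4$ times more samples.

The scale $m=\sqrt k/\Delta^2$ arises twice. In Proposition 8 it is where $b$ starts to exceed one, so that labels begin to matter. In Proposition 4 it is where two PCA steps begin to suffice for every configuration. This agreement is why the bounds match for worst-case means.

The endpoint $m=1$ needs no labels. Draw $k'=\lceil CL/w\rceil$ samples. With high probability component $i$ supplies between $1$ and $2\pi_i^*k'$ of them. We may then regard $\mathcal G^*$ as a mixture of $k'$ components with repeated means, each with one hint and weight at least $1/(2k')$. For equal weights, Theorem 1(c) now gives the bound $k^{3+o(1)}d$ conjectured by Carpentier and Verzelen (2026b).

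## 5 Conclusion

We determined the exchange rate between initialization and samples for efficient learning of well-separated mixtures. There are three limitations. The lower bound concerns low-degree polynomials, so for general algorithms it is evidence and not a proof. We assume identity covariances. The running-time exponent in Theorem 1(c) is universal but very large. The worst-case trade-off remains open when both $d\ll k$ and $m\ll\sqrt k/\Delta^2$.

## Appendix A. Useful Technical Lemmas

We use the following known facts.

- **Gaussian concentration.** For standard Gaussian $Z$, $P(\|AZ\|>\|A\|_F+s\|A\|)\le e^{-s^2/2}$.
- **Gaussian series** (Tropp, 2012). For symmetric $N\times N$ matrices $A_i$ with $\|\sum A_i^2\|\le V$ and independent standard Gaussians $g_i$, $P(\|\sum g_iA_i\|\ge s)\le2Ne^{-s^2/(2V)}$.
- **Matrix means** (Minsker, 2018). Let $S$ be a random symmetric $N\times N$ matrix with a known bound $\|\mathbb ES^2\|\le V$. From $n$ independent copies, a polynomial-time estimator is within a prescribed distance $s$ of $\mathbb ES$, except with probability $2Ne^{-ns^2/(2V)}$.

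**Lemma 10 (views).** *If $X\sim\mathcal N(\mu,I/m)$ and $\sum_sm_s\le m$, one can generate independent vectors $X_s\sim\mathcal N(\mu,I/m_s)$ without knowing $\mu$.*

*Proof.* After adding a view if necessary, assume $\sum m_s=m$. Draw independent $G_s\sim\mathcal N(0,I/m_s)$ and put $X_s=X+G_s-\sum_{s'}m_{s'}G_{s'}/m$. These vectors are jointly Gaussian with the required covariances. ∎

**Lemma 11 (cross moments).** *Let $(Y,Y')$ be an exchangeable pair in $\mathbb R^N$ and $M=\mathbb EYY'^\top$. Suppose that $0\preceq M\preceq BI$ and $\mathbb E[\|Y'\|^2YY^\top]\preceq B(M+\nu I)$. For $\xi\in(0,1]$ and $\lambda>0$ one can compute $\hat M$ such that, with probability $1-\delta$,*
$$M\preceq\hat M\preceq(1+\xi)M+\lambda I .$$
*The number of independent pairs used is $B\big(\nu/\lambda^2+1/(\xi\lambda)\big)$, times a polynomial in $\log(2+B/\lambda)$ and $\log(2N/\delta)$.*

*Proof.* Put $\nu'=\nu+\lambda/\xi$, $\zeta=\lambda/\nu'\le\xi$ and $M'=M+\nu'I$. Suppose we have a matrix $A$ with $M'\preceq A\preceq(1+e)M'$. Initially $A=(B+\nu')I$ and $e=B/\nu'$.

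Let $G=A^{-1/2}YY'^\top A^{-1/2}$ and $S=(G+G^\top)/2$. Since $S^2\preceq(GG^\top+G^\top G)/2$ and $A\succeq\nu'I$, we have $\mathbb ES^2\preceq(B/\nu')I$. A fresh batch of $O(B\nu'\lambda^{-2})$ pairs, times a logarithm, estimates $\mathbb ES$ within $\zeta/8$. Call the estimate $\hat S$ and set
$$A'=A^{1/2}\hat SA^{1/2}+(\zeta/8)A+\nu'I .$$
Then $M'\preceq A'\preceq M'+(\zeta/4)A$, so $e$ is replaced by at most $\zeta/4+e/4$. After $O(\log(2+B/\lambda))$ steps, $e\le\zeta$. Return $\hat M=A-\nu'I$. ∎

By Weyl's inequality, the $s$-th largest eigenvalue of $\hat M$ is at most $2\operatorname{tr}M/s+\lambda$. It is at most $\lambda$ when $s>\operatorname{rank}M$.

## Appendix B. Proof of Theorem 1

### B.1 Part (a)

Split each of $n=\lceil C(d/\Delta^2+L)/w\rceil$ samples into views $X',X''$ of covariance $2I$. Assign the sample to the hint nearest to $X'$. Let $c_i$ be the average of $X''$ over cluster $i$.

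For a sample from component $i$, and $u=\mu_i^*-\mu_l^*$,
$$\|X'-y_l\|^2-\|X'-y_i\|^2=\langle u+G_1,u+G_2\rangle,$$
where $G_1\sim\mathcal N(0,2I/m)$ and $G_2\sim\mathcal N(0,(8+2/m)I)$ are independent. Gaussian tails and Bernstein's inequality give, for a universal $c>0$,
$$P(\text{assigned to }l)\le4e^{-c\min(\|u\|^2,\;m\|u\|^4/d)}\le4e^{-cCL\|u\|^2/\Delta^2}.\tag{2}$$

Let $\mathcal E$ be the sum, over the samples, of the distance between the true mean and the mean of the assigned component. By (2), $\mathbb E\mathcal E\le w^6n\Delta/100$. Hence $\mathcal E\le wn\Delta/100$ except with probability $w^5$. In that case at most $wn/100$ samples are misassigned.

By a Chernoff bound, every cluster then has at least $wn/3$ samples, except with probability $w^5$. Misassignments move $c_i$ by at most $0.03\Delta$. The noise in $X''$ is independent of the assignments, so it moves every $c_i$ by at most $\sqrt{6/(wn)}(\sqrt d+\sqrt{12L})\le\Delta/5$, except with probability $w^5$. ∎

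### B.2 The Rounds for Parts (b) and (c)

Put $r_0=\Delta/4$. In part (b) set $\eta=1$. In part (c) we may assume $\eta\ge1/L$, because $w^{-1/L}\le e$. Let $J\ge0$ be minimal with $2^Jr_0\ge2\sqrt d+r_0/2$.

Use Lemma 10 to split each hint into one view of precision $m/4$ and, for each $j\in[J]$, three views of precision $m_j=m/(8j^2)$. The first views serve as initial centers. They are all within $2^Jr_0$ of the means, except with probability $ke^{-r_0^2/32}$.

Round $j=J,\dots,1$ starts with $\|c_i-\mu_i^*\|\le r:=2^jr_0$ for all $i$, and halves this bound. Put $R=5r$. Minimality of $J$ gives $R\le40\sqrt d$ and $J=O(\log d)$.

Put $\delta=(w2^{-j})^A$ for a large universal constant $A$. Round $j$ will exclude $O(kL)$ events of probability $O(\delta)$ each, so the total failure probability is at most $w^3$. Moreover,
$$m_jR^2\ge m2^jr_0^2,\qquad\min(R^2,\,m_jR^2)\ge\frac{C^2}{16A}\,\eta^{-2}\log\frac1\delta.\tag{3}$$
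We choose $C$ after $A$. By (3), for any universal $c>0$, a union of $\delta^{-O(1)}$ events of probability $e^{-c\eta^2R^2}$ or $e^{-cm_jR^2}$ has probability at most $\delta$.

Each estimation step uses a fresh batch of samples. The $k$ targets share these batches, since we only take union bounds over targets. Fix a target $i$ and translate so that $c_i=0$. Write $\mu=\mu_i^*$, and let $y^{(1)},y^{(2)},y^{(3)}$ be its three hint views for this round.

### B.3 Gating and the First PCA

For a polytope $K=\{z:\langle u,z\rangle\le b_u\}$ with unit normals $u$, let $K[s]$ be obtained by adding $s$ to every $b_u$.

To *gate* a sample by $K$, split it into views $X',X''$ of covariance $2I$. Return $X''$ if $X'\in K$, and a fresh $\mathcal N(0,2I)$ vector otherwise. The result is $\mathcal N(\theta,2I)$ for a random center $\theta$. This center equals $\mu_l^*$ with probability $\pi_l^*P(X'\in K\mid l)$, and $0$ with the remaining probability.

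A component with mean outside $K[s]$ passes with probability at most $e^{-s^2/4}$. A component with mean in $K[-s]$ fails each constraint with probability at most $e^{-s^2/4}$.

Let
$$K_0=\{z:\langle c_l/\|c_l\|,z\rangle\le2r\ \text{ for all }c_l\ne0\}.$$
Then $\mu\in K_0[-r]$, so $P(\theta=\mu)\ge w/2$. If $\|\mu_l^*\|>r$, then $c_l\ne0$ and $\langle c_l/\|c_l\|,\mu_l^*\rangle\ge\|\mu_l^*\|-2r$. Thus every mean in $K_0[r]$ has norm at most $R$, and a mean of norm $\rho>R$ passes with probability at most $e^{-\rho^2/100}$. With $M=\mathbb E\theta\theta^\top$, this gives
$$\operatorname{tr}M\le R^2,\qquad\mathbb E\big[\|\theta\|^2(\|\theta\|^2+4)\mathbf 1\{\|\theta\|>R\}\big]\le1 .$$

Split a gated sample into views $Y,Y'$ of covariance $4I$. Then
$$\mathbb E[\|Y'\|^2YY^\top]=\mathbb E(\|\theta\|^2+4d)(\theta\theta^\top+4I)\preceq(R^2+4d)(M+5I).$$
Apply Lemma 11 with $\xi=1$ and $\lambda=\gamma wR^2/2$. It uses $\tilde O\big(d/(w^2R^4)+d/(wR^2)\big)$ samples.

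Let $E$ be the span of the top $\min(\lfloor\gamma m_jR^2\rfloor,\bar d)$ eigenvectors of $\hat M$. Let $F$ be the span of the remaining ones among the top $\bar d$. Since $\operatorname{rank}M\le\bar d$, the compression of $M$ to $(E\oplus F)^\perp$ has norm at most $\lambda$. Also $M\succeq(w/2)\mu\mu^\top$. Together with Gaussian concentration, this gives
$$\|\mu-P_{E\oplus F}\mu\|\le\sqrt\gamma R,\qquad\|P_E(y^{(1)}-\mu)\|\le2\sqrt\gamma R .$$

It remains to find $\hat\theta$ with
$$\|\hat\theta-P_F\mu\|\le15\sqrt\gamma R.\tag{4}$$
The new center $P_Ey^{(1)}+\hat\theta$ then has error at most $18\sqrt\gamma R<r/2$.

If $F=\{0\}$ there is nothing to do. Otherwise $\gamma m_jR^2<\bar d\le1/w$, so $\lambda\le1/(2m_j)$. The eigenvalue bound after Lemma 11 gives
$$\|P_FMP_F\|\le\frac2{\gamma m_j}+\lambda\le\frac3{\gamma m_j}.\tag{5}$$

**Passing to the local model.** Let $K\subseteq K_0$ and $\rho\in[\gamma R,R]$. Suppose that every mean in $K[\omega]$ has $F$-projection of norm at most $\rho$, where $\omega=\Omega(\eta R)$. Gate by $K$, project to $F$, divide by $\rho$, and split into $4j^2t$ views.

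By (3), in a batch of size $\delta^{-O(1)}$ no sample with mean outside $K[\omega]$ passes, except with probability $\delta$. We may therefore couple the batch with one in which these centers are replaced by $0$. For the coupled batch put
$$v=P_F\theta/\rho,\qquad\sigma^2=8j^2t/\rho^2=\tilde O(R^{-2}).$$
Shrinking the gate only lowers the masses of the nonzero centers, so (5) gives $\mathbb Evv^\top\preceq\frac3{\gamma m_j\rho^2}I\preceq\sigma^2I$. The same comparison gives $\sigma^2\ge3/(\gamma m_jR^2)\ge1/\bar d$. Finally $\sigma^2=O(\eta^2/C^2)\le\alpha$. Hence this is a local model.

### B.4 Completing Part (b)

Take $K=K_0$, $\omega=r$ and $\rho=R$. Apply Proposition 4 with
$$v_*=P_F\mu/R,\qquad y=P_Fy^{(2)}/R,\qquad y'=P_Fy^{(3)}/R,\qquad\tau^2=1/(m_jR^2).$$
Its first hypothesis is (5). The second follows from $\tau^2\le1/(mr_0^2)\le16\sqrt w/C$. The third follows from (3). Thus $\hat\theta=R\hat v$ satisfies (4). The number of samples is
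$$\tilde O\Big(\frac{\bar d}{w^2R^4}\Big(1+\frac{\bar d}{mR^4}\Big)^2\Big).$$
Summing over the rounds proves (b). ∎

### B.5 Completing Part (c)

Let $\rho_s=(1-\alpha)^sR$, and let $S=O(1/\eta)$ be minimal with $\rho_S\le\gamma R$. Put $\omega=\gamma R/S$. For $s=0,\dots,S-1$, apply Proposition 5 with gate $K_s$ and radius $\rho_s$ to obtain $\mathcal U_s\subset F$. Then set
$$K_{s+1}=K_s[-2\omega]\cap\{z:\langle u,z\rangle\le(1-\gamma)\rho_s-2\omega\ \text{ for all }u\in\mathcal U_s\}.$$

We claim that every mean in $K_s[\omega]$ has $F$-projection of norm at most $\rho_s$, as the local model requires. For $s=0$ this holds because $\omega\le r$. A mean $\mu'\in K_{s+1}[\omega]$ lies in $K_s[-\omega]$, so it gives a heavy value at stage $s$. If $\|P_F\mu'\|>\rho_{s+1}$, then some $u\in\mathcal U_s$ has $\langle u,\mu'\rangle\ge(1-\gamma)\rho_s$. This contradicts $\mu'\in K_{s+1}[\omega]$ and proves the claim.

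Let $\mathcal C=\{0\}\cup\{\rho_su:s<S,\ u\in\mathcal U_s\}$. We show that some point of $\mathcal C$ is within $e:=3\sqrt\gamma R$ of $\theta_*=P_F\mu$. If $\mu\in K_S[\omega]$, the point $0$ works.

Otherwise let $s'$ be the last index with $\mu\in K_{s'}[\omega]$. No constraint is ever tightened by more than $2S\omega=2\gamma R\le r$, and $\mu\in K_0[-r]$. Hence the violated constraint of $K_{s'+1}[\omega]$ comes from some $u\in\mathcal U_s$ with $s\le s'$. This gives $\langle u,\theta_*\rangle\ge(1-\gamma)\rho_s-2\gamma R$. Since $\|\theta_*\|\le\rho_{s'}\le\rho_s$,
$$\|\theta_*-\rho_su\|^2\le2\gamma\rho_s^2+4\gamma R\rho_s\le6\gamma R^2 .$$

To select a candidate, define for $c\in\mathcal C$
$$h_c(z)=\max\Big(0,\ \max_{c'\in\mathcal C\setminus\{c\}}\Big\langle z-c,\frac{c'-c}{\|c'-c\|}\Big\rangle\Big).$$
Taking $c'$ within $e$ of $\theta_*$ shows that $\|\theta_*-c\|-2e\le h_c(\theta_*)\le\|\theta_*-c\|$. By (3), $|h_c(P_Fy^{(2)})-h_c(\theta_*)|\le e$ for all $c$, except with probability $\delta$. The minimizer $\hat\theta$ of $h_c(P_Fy^{(2)})$ is therefore within $5e$ of $\theta_*$, which is (4).

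Each of the $S=O(L)$ stages uses $\tilde O\big(w^{-2-\eta}(\bar d/R^4+k\bar d/R^8)\big)$ samples. Summing over stages and rounds proves (c). ∎

## Appendix C. Proof of Proposition 4

Let $\Sigma=\mathbb Evv^\top$ and $\ell=2\log(4k/\delta)$. Then $\tau^2\ell\le\gamma/4$, $\operatorname{tr}\Sigma\le1$ and $\|\Sigma\|\ell\le1$. By Gaussian concentration, with probability $1-O(\delta)$ the following hold, the first for every value of $v$:
$$|\langle y-v_*,v\rangle|\le\tfrac12\sqrt\gamma\,\|v\|,\qquad\|\Sigma^{1/2}(y-v_*)\|\le2\tau,\qquad\|y\|\le2+\tau\sqrt{\bar d}.$$
Fix such a $y$, and let $M=\mathbb E\langle y,v\rangle^2vv^\top$. Then
$$\operatorname{tr}M\le y^\top\Sigma y\le6\tau^2/\gamma+8\tau^2\le7\tau^2/\gamma.\tag{6}$$

**Estimating $M$.** Take $Y=\langle y,x_1\rangle x_2$ and $Y'=\langle y,x_3\rangle x_4$, so that $\mathbb EYY'^\top=M$. We have
$$\mathbb E[YY^\top\mid v]=(\langle y,v\rangle^2+\sigma^2\|y\|^2)(vv^\top+\sigma^2I).$$
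Since $\Sigma\preceq\sigma^2I$ and $|\langle y,v\rangle|\le2$, Lemma 11 applies with
$$\nu=3\sigma^4\|y\|^2,\qquad B=(4+\sigma^2\|y\|^2)(1+\bar d\sigma^2).$$
Use $\xi=1$ and $\lambda=\gamma^3w/16$. We have $\sigma^2\|y\|^2=O(1+\bar d\sigma^2\tau^2)$ and $\sigma^2\ge1/\bar d\ge w$, which gives the stated number of observations.

**Projecting the second hint.** Let $P$ project onto the eigenvectors of $\hat M$ with eigenvalue above $2\lambda$, and return $\hat v=Py'$. By (6),
$$\operatorname{rank}P\le2\operatorname{tr}M/\lambda\le224\,\tau^2/(\gamma^4w).$$
Thus $\tau^2\operatorname{rank}P\le224\gamma^2\le\gamma/4$. As $y'$ is independent of $P$, we get $\|P(y'-v_*)\|\le\sqrt\gamma$, except with probability $\delta$.

It remains to show that $\|(I-P)v_*\|^2\le\gamma$. This is clear if $\|v_*\|^2\le\gamma$. Otherwise $\langle y,v_*\rangle\ge\gamma/2$, so
$$\frac w2\cdot\frac{\gamma^2}4\,\|(I-P)v_*\|^2\le\|(I-P)M(I-P)\|\le2\lambda=\frac{\gamma^3w}8 .$$
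The two error terms are orthogonal, so $\|\hat v-v_*\|^2\le2\gamma$. ∎

## Appendix D. Proof of Proposition 5

Put
$$\xi=\gamma/25,\qquad\vartheta=\sqrt{w/2}\,(1-\alpha)^t,\qquad\lambda=(\xi\vartheta/t)^2,\qquad\chi=(1+\sigma^2)^t .$$
Then $\vartheta^{1/t}\ge1-2\xi$ and $\chi^2(1-\alpha)^{-4t}\le e^{10\alpha t}=O(w^{-\eta})$. Write $x_{1:s}=x_1\otimes\dots\otimes x_s$.

### D.1 Noise Bounds

Let $2\le s\le t+1$. The matrix $\mathbb E\operatorname{Cov}(x_{1:s}\mid v)$ is the sum of those terms of $\mathbb E(vv^\top+\sigma^2I)^{\otimes s}$ that contain a factor $\sigma^2I$. A term with exactly one such factor has norm at most $\sigma^2\|\mathbb Evv^\top\|\le\sigma^4$. A term with $i\ge2$ such factors has norm at most $\sigma^{2i}$. Hence
$$\mathbb E\operatorname{Cov}(x_{1:s}\mid v)\preceq\nu I,\qquad\nu=(t+1)^2\chi\sigma^4.\tag{7}$$
If $Q$ has at most $k$ orthonormal rows and $s\le t$, the same expansion gives
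$$\mathbb E[\|Qx_{1:s}\|^2\mid v]\le1+k\big((1+\sigma^2)^s-1\big)\le1+kt\chi\sigma^2.\tag{8}$$

Every use of Lemma 11 below has parameters $\xi$, $\lambda$, $4\nu$ and $B=2(2+\bar d\sigma^2)(1+kt\chi\sigma^2)$, with failure probability $\delta/t$. The vector $Y'$ is always a copy of $Y$ built from unused views. The total number of observations is
$$\tilde O\big(w^{-\eta}k\bar d\sigma^4(\sigma^4w^{-2}+w^{-1})\big),$$
which is the stated bound because $k\le1/w$.

### D.2 Compressing Tensor Powers

Let $Q_1=I$. For $s=2,\dots,t$, apply Lemma 11 to $Y=(Q_{s-1}x_{1:s-1})\otimes x_s$. Its hypotheses follow from (7) and (8). Let the rows of $P_s$ be the top $k$ eigenvectors of the estimate, or all of them if there are fewer. Put $Q_s=P_s(Q_{s-1}\otimes I)$. This recursion applies $Q_s$ to product tensors in polynomial time.

Let $\Pi_s=Q_s^\top Q_s$, and decompose
$$(I-\Pi_s)v^{\otimes s}=\big((I-\Pi_{s-1})v^{\otimes(s-1)}\big)\otimes v+(\Pi_{s-1}\otimes I-\Pi_s)v^{\otimes s}.$$
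The estimated cross moment has rank at most $k$, so the last term has second-moment matrix at most $\lambda I$. Tensoring with $v$ does not increase the norm of a second-moment matrix, because $vv^\top\preceq I$. By induction, for every unit tensor $g$ and $s\le t$,
$$\|\langle g,(I-\Pi_s)v^{\otimes s}\rangle\|_{L^2}\le t\sqrt\lambda=\xi\vartheta.\tag{9}$$

### D.3 Multiplication Matrices

Let $\psi=(Q_{t-1}v^{\otimes(t-1)},Q_tv^{\otimes t})$, a vector of dimension at most $2k$. Apply Lemma 11 to
$$Y=(1,x_{t+1})\otimes(Q_{t-1}x_{1:t-1},\,Q_tx_{1:t}).$$
Its conditional mean is $(1,v)\otimes\psi$. Its averaged conditional covariance has four diagonal blocks, each bounded by (7), so it is at most $4\nu I$.

The cross moment $M$ has blocks $M_{00}=\mathbb E\psi\psi^\top$ and $M_{0i}=\mathbb Ev_i\psi\psi^\top$. Put $H=\hat M_{00}+(\lambda/\xi)I$ and $T_i=H^{-1/2}M_{0i}H^{-1/2}$. Then
$$M_{00}\preceq H\preceq(1+\xi)M_{00}+\xi\vartheta^2I.\tag{10}$$
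With $\bar\psi=H^{-1/2}\psi$, the block row $[T_1,T_2,\dots]$ equals $\mathbb E\bar\psi(v\otimes\bar\psi)^\top$. By Cauchy–Schwarz its norm is at most $1$.

Since $M\preceq2I\otimes M_{00}$, we have $0\preceq\hat M-M\preceq2\xi\,I\otimes H$. The block row formed from the matrices $H^{-1/2}\hat M_{0i}H^{-1/2}$ is therefore within $2\xi$ of $[T_1,T_2,\dots]$. The $T_i$ are symmetric, so semidefinite programming finds symmetric $\hat T_i$ whose block row is within $3\xi$ of this estimate.

Write $T(g)=\sum g_iT_i$, and similarly $\hat T(g)$. For unit vectors $g$,
$$\|\hat T(g)-T(g)\|\le5\xi,\qquad\|\hat T(g)\|\le\Big\|\sum_i\hat T_i^2\Big\|^{1/2}\le1+5\xi.\tag{11}$$

Let $v_*$ be heavy with $\|v_*\|\ge1-\alpha$. Put $e=v_*/\|v_*\|$, $z=\langle e,v\rangle$ and $N_s=\|z^s\|_{L^2}$. Then $N_{t-1}\ge N_t\ge\vartheta$, and Jensen's inequality gives $N_{t-1}\le N_t^{1-1/t}$.

Let $b_1=(Q_{t-1}e^{\otimes(t-1)},0)$ and $b_2=(0,Q_te^{\otimes t})$. By (9), $\langle b_1,\psi\rangle$ and $\langle b_2,\psi\rangle$ are within $\xi\vartheta$ in $L^2$ of $z^{t-1}$ and $z^t$, respectively. Using $|z|\le1$ and (10),
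$$\mathbb E[z\langle b_1,\psi\rangle\langle b_2,\psi\rangle]\ge(1-3\xi)N_t^2,\qquad b_1^\top Hb_1\le(1+5\xi)N_{t-1}^2,\qquad b_2^\top Hb_2\le(1+5\xi)N_t^2 .$$
Therefore
$$\|T(e)\|\ge(1-8\xi)N_t/N_{t-1}\ge(1-8\xi)\vartheta^{1/t}\ge1-10\xi,$$
and (11) gives $\|\hat T(e)\|\ge1-15\xi$.

### D.4 Rounding

Draw a standard Gaussian vector $g$. Let $\phi$ be a unit eigenvector of $\hat T(g)$ whose eigenvalue has the largest modulus. Let $u_i=\phi^\top\hat T_i\phi$, and add $\pm u/\|u\|$ to $\mathcal U$ if $u\ne0$. By (11), $\|u\|\le1+5\xi$.

Write $g=g_1e+g_\perp$ and $s=2\sqrt{\log(8k)}$. The Gaussian series bound and (11) give $\|\hat T(g_\perp)\|\le s$ with probability at least $1/2$. Independently, $g_1\ge s/\xi$ with probability $k^{-O(1)}$.

When both events occur, $\|\hat T(g)/g_1-\hat T(e)\|\le\xi$. Hence
$$|\langle u,e\rangle|=|\phi^\top\hat T(e)\phi|\ge1-17\xi .$$
One of the two added vectors then has inner product at least $(1-\alpha)(1-22\xi)\ge1-\gamma$ with $v_*$. Repeating $k^{O(1)}\log(1/\delta)$ times covers all heavy values in the shell. ∎

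## Appendix E. Proofs for Section 4

### E.1 Proof of Lemma 7

Changing the sign of a column preserves the law of $W$, which gives the first claim.

Let $\partial_{ab}$, for $a<b$, be the derivative along rotations of rows $a$ and $b$. Put $\mathcal L=\sum\partial_{ab}^2$ and $\Gamma(F,G)=\sum\partial_{ab}F\,\partial_{ab}G$. Invariance of Haar measure gives $\mathbb E[G\mathcal LF]=-\mathbb E\Gamma(F,G)$. Direct calculation gives
$$\mathcal LW_{ai}=-(p-1)W_{ai},\qquad\Gamma(W_{ai},W_{bj})=p\,\delta_{ab}\delta_{ij}-W_{bi}W_{aj}.$$

Let $F_1,\dots,F_N$ be entries of $W$. Integrate by parts with $F=F_1$ and $G=\exp\sum_{j\ge2}s_jF_j$. Dividing by $\mathbb EG$ and extracting the coefficient of $s_2\cdots s_N$ yields
$$(p-1)\,\kappa(F_1,\dots,F_N)=\sum_{j\ge2}\kappa\big(\Gamma(F_1,F_j),(F_l)_{l\ne1,j}\big).$$
For $N\ge4$ the constant part of $\Gamma$ contributes nothing. For the product part we use the identity
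$$\kappa(FF',F_I)=\kappa(F,F',F_I)+\sum_{A\subseteq I}\kappa(F,F_A)\,\kappa(F',F_{I\setminus A}).$$

Let $K_N$ be the largest absolute value of a cumulant of order $N$. Odd orders vanish and $K_2=1$. The two identities give
$$(p-N)K_N\le(N-1)\sum_{j\text{ odd}}\binom{N-2}jK_{j+1}K_{N-1-j}.$$
For $c_r=K_{2r}/(2r-1)!$ and $2r\le p/2$, this reads $c_r\le(2/p)\sum_{s=1}^{r-1}c_sc_{r-s}$. The Catalan numbers satisfy the corresponding recursion, and the $(r-1)$-th is at most $4^{r-1}$. Hence $c_r\le(8/p)^{r-1}$. ∎

### E.2 Proof of Proposition 8

The data have the form $S+Z$. Here $S$ lists the coordinates of the component means of all observations, and $Z$ is standard Gaussian and independent of $(x,S)$. For such a model, Schramm and Wein (2022, Theorem 2.2) prove
$$\mathrm{MMSE}_{\le D}\ge\mathbb Ex^2-\sum_{|\beta|\le D}\kappa_\beta^2/\beta!,$$
where $\kappa_\beta$ is the joint cumulant of $x$ and the multiset $\beta$ of entries of $S$.

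Let $\Sigma_N$ be the sum of $\kappa(x,S_{e_1},\dots,S_{e_N})^2$ over ordered $N$-tuples of entries. Since $\Sigma_0=k^{-2}$, it suffices to show that $\sum_{1\le N\le D}\Sigma_N\le k^{-2}$. The hypotheses give $a\le1$, so $D\le p/2$ and Lemma 7 applies. They also give $b\le1/a\le\sqrt p$.

We use the law of total cumulance (Brillinger, 1969). It expresses a joint cumulant as the sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the blocks. We also use that a cumulant vanishes when its arguments split into two independent nonempty families.

**Step 1: patterns.** Fix a tuple. Suppose that $\ell$ of its positions refer to labeled samples. The other $M=N-\ell$ positions refer to $X_0$ or to one of $v$ further unlabeled samples. Call these observations *vertices* $0,1,\dots,v$, with $1,\dots,v$ numbered in order of appearance. The *pattern* records, for each position, either its vertex or that it is labeled. There are at most $(N+2)^N$ patterns. The *degree* of a vertex is its number of positions.

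Changing the sign of a row of $W$ preserves its law. Hence the cumulant vanishes unless all coordinates lie in $[d_0]$ and each occurs an even number of times. In particular, $N$ is even.

**Step 2: conditioning on $W$.** Given $W$, the labeled entries of $S$ are constant and different vertices are independent. The mean at a vertex other than $0$ has a symmetric law, so its odd conditional cumulants vanish.

If $p=q$, its second conditional cumulants equal $\Delta^2\delta_{aa'}/d_0$. These are constant, so they make the outer cumulant vanish. We may therefore assume that vertices $1,\dots,v$ have degree at least $h$. In particular,
$$M\ge hv.\tag{12}$$

**Step 3: conditioning on the classes.** Now condition on the hidden classes of the vertices. This makes $x$ constant. Let $i_e\in[q]$ be the column of $W$ used at position $e$. It is fixed at a labeled position. At the other positions it is the uniform random column of the vertex.

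Apart from the factor $(\Delta/\sqrt{d_0})^N$, the cumulant equals
$$\sum_{\mathcal P}\kappa\big(x,(\phi_B)_{B\in\mathcal P}\big),$$
where $\mathcal P$ ranges over partitions of $[N]$ into even blocks and $\phi_B$ is the conditional cumulant of block $B$. By Lemma 7,
$$|\phi_B|\le(|B|-1)!\,(8/p)^{|B|/2-1}\sum_{\text{pairings of }B}\ \prod_{\text{pairs }\{e,e'\}}\mathbf 1\{i_e=i_{e'}\}.$$

The variable $\phi_B$ depends only on the classes of the vertices that $B$ meets, and $x$ depends only on the class of vertex $0$. A term therefore vanishes unless the incidence graph of blocks and vertices is connected.

Expand each remaining cumulant as a sum of products of moments, indexed by partitions $\mathcal Q$ of its arguments. Bound $x$ by the indicator that vertex $0$ has column $1$. The result is a sum over triples $(\mathcal P,\mathcal Q,\tau)$, where $\tau$ is a pairing of $[N]$ that refines $\mathcal P$. Each triple contributes a coefficient times
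$$p^{-g}\,\Phi(\mathbf i),\qquad g=\sum_{B\in\mathcal P}(|B|/2-1).$$
Here $\mathbf i\in[q]^\ell$ lists the columns of the labeled positions. The number $\Phi(\mathbf i)$ is the product, over the parts of $\mathcal Q$, of the probability of the equalities required in that part.

The partitions $\mathcal P$, the moment expansion, the pairings and Lemma 7 contribute at most $N^N$, $N^N$, $N^{N/2}$ and $(3N)^N$, respectively. Hence the coefficients sum to at most $(3N^{7/2})^N$.

**Step 4: the graph of a pairing.** Form a multigraph on the vertices $0,\dots,v$ together with one leaf for each labeled position. Its edges are the pairs of $\tau$. Call the component of vertex $0$ the root component. Among the other components, let $c_1$ have a leaf and $c_0$ have none. We prove three bounds.

First, linking the edges inside each block takes $g$ links in total and makes the graph connected. Hence
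$$c_0+c_1\le g.\tag{13}$$

Second, consider a component with $j$ non-leaf vertices of total degree $M'$, and with $\ell'$ leaves. It has $(M'+\ell')/2\ge j+\ell'-1$ edges, so $\ell'\le M'-2j+2$. A leafless component other than the root satisfies the stronger bound $\ell'=0\le M'-2j$, because its degrees are at least $2$. Summing over components gives
$$\ell\le M-2v+2c_1.\tag{14}$$

Third,
$$\sum_{\mathbf i}\Phi(\mathbf i)^2\le q^{-2(v+1)+c_1+2c_0}.\tag{15}$$
To see this, suppose first that $\mathcal Q$ has one part. Then all columns within a component must agree, and the sum factors over components. A component with $j$ non-leaf vertices contributes $q^{-2j}$ if it is the root. Otherwise it contributes $q^{-2j+1}$ if it has a leaf, and $q^{-2j+2}$ if it has none. This gives equality in (15).

For general $\mathcal Q$, the same formula applies after each vertex is split into independent copies, one for each part that involves it. The root is the copy that carries $x$. A single split adds one vertex and raises $c_1+2c_0$ by at most $2$. The exponent therefore does not increase, which proves (15).

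**Step 5: summation.** Given a pattern and $\mathbf i$, there are at most $n^v$ choices of the unlabeled samples. There are at most $N^Nd_0^{N/2}$ admissible choices of coordinates. There are $(2m)^\ell$ choices of signs and replicates at the labeled positions. The bound of Step 3 depends on none of these choices.

Apply the triangle inequality in $\ell^2([q]^\ell)$, and then (15). Taking a maximum over contributing patterns and triples,
$$\Sigma_N\le(36N^9)^N\max\ n^vm^\ell\Big(\frac{\Delta^2}{\sqrt{d_0}}\Big)^Np^{-2g}\,q^{-2(v+1)+c_1+2c_0}.$$
By (13) and $q\le p$, we have $p^{-2g}q^{c_1+2c_0}\le p^{-c_1}$. By (14) and $1\le b^2\le p$, we have $(ma)^\ell p^{-c_1}\le b^{M-2v}$. Therefore
$$\Sigma_N\le4^{-N}q^{-2}\max\Big(\frac{na^2}{q^2}\Big)^v(ab)^{M-2v}\le4^{-N}q^{-2},$$
where the last step uses (12) and the hypotheses. The sum over even $N\ge2$ is at most $q^{-2}/15\le k^{-2}$. ∎

### E.3 Proof of Theorem 6

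Let $\Lambda=144D^9$, so that $\Lambda^2\le(2D)^{18}$ and $64\Lambda^6\le(2D)^{54}$.

First take $p=\max(q,d)$ and $d_0=d$. The assumption on $m$ gives $ma^2\le1$, and hence $ab\le1$. Proposition 8 applies whenever
$$n\le n_A:=\frac{q^2d}{\Lambda^2\Delta^4}.$$

Next take $p=q$ and $d_0=\min(q,d)\in[\bar d/2,\bar d]$. With the corresponding values of $a$ and $b$, put
$$n_B:=\frac{q^2}{a^4b^2}\ge\frac{k^2\bar d^{\,3}}{32\Lambda^6\Delta^8(\bar d+m^2\Delta^4)}.$$
We have $n_A\ge q^2/a^2$. So if $n_B>n_A$, then $ab<1$, and Proposition 8 applies to this prior whenever $n\le n_B$. The assumption on $n$ gives $n\le\max(n_A,n_B)$, so one of the two priors works.

It remains to check the separation. If $d\ge q$, both priors have $d_0=p$. The means are then orthogonal or opposite vectors of norm $\Delta$.

If $d<q$, each difference of two means is a multiple of $\sqrt{p/d}\,Pu$, with factor at least $\sqrt2\Delta$. Here $u$ is uniform on the unit sphere of $\mathbb R^p$, and $P$ keeps the first $d$ coordinates. Dasgupta and Gupta (2003, Lemma 2.2) give
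$$P\big(\|Pu\|^2\le d/(2p)\big)\le e^{(d/2)(1/2-\log2)}\le e^{-d/11}.$$
A union bound over the pairs completes the proof. ∎
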